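\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate,geometry}
\usepackage[toc,page]{appendix}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\operatorname{Prob}}
\title{Convexity of Quadratic Chance Constraints\\ with Independent Gaussian Rows}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We study convex quadratic and conic quadratic chance constraints whose coefficient matrix is an arbitrary nominal matrix plus Gaussian noise. Such constraints are usually replaced by conservative approximations. We prove that they are themselves convex when the rows of the noise are independent and the risk level is below an absolute constant. This constant does not depend on the dimensions, the nominal data, or the covariance matrices of the rows. The linear term must be certain in the conic case, and may be Gaussian and independent of the matrix in the quadratic case. When no row carries much of the variance, convexity holds up to risk levels close to the optimal value $1/2$. We obtain a similar result for correlated rows when the noise has high effective rank and neither the noise nor the risk level is too small. As an application, we show that minimizing a high quantile of the residual of a regression with independent Gaussian measurement errors is a convex problem. The absolute constants are not evaluated numerically.
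\end{abstract}

\section{Introduction}
The coefficients of a least-squares problem, or of a convex quadratic constraint, are often the outcome of measurements. Let $y\in\R^n$ be the decision variable and let $A(\Delta)=\bar A+\Delta$, where $\bar A\in\R^{m\times n}$ is the nominal matrix and $\Delta$ is its error. Constraints on $\|A(\Delta)y\|_2$ are convex in $\Delta$, and their robust counterparts are in general intractable. Marandi, Ben-Tal, den Hertog, and Melenberg \cite{MBHM} call them hard, and derive inner and outer approximations for matrix-valued uncertainty sets.

When $\Delta$ is Gaussian noise, the requirement behind an uncertainty set is a chance constraint:
\begin{subequations}\label{eq:cc}
\begin{align}
&\Prob\left(y^TA(\Delta)^TA(\Delta)y+(\bar b+\xi)^Ty+c\le0\right)\ge1-\alpha,\label{eq:ccq}\\
&\Prob\left(\|A(\Delta)y\|_2+\bar b^Ty+c\le0\right)\ge1-\alpha.\label{eq:ccc}
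\end{align}
\end{subequations}
Here $\alpha\in(0,1)$ is the risk level, $\Delta$ is a centered Gaussian matrix, $\xi$ is a centered Gaussian vector independent of $\Delta$, and $\bar b\in\R^n$ and $c\in\R$ are given. A \emph{linear} Gaussian chance constraint needs no approximation, because it is convex for every $\alpha\le1/2$ \cite{Kataoka,Panne}. This fact is one of the motivations in \cite{MBHM}. We ask whether the hard constraints \eqref{eq:cc} are also convex below a risk level that does not depend on the problem.

To our knowledge, this has been shown only in special cases. If the noise is additive and does not multiply the decision, convexity follows from log-concavity \cite{Prekopa}. Lubin, Bienstock, and Vielma \cite{LBV} prove convexity for a single uncertain square and $\alpha\le1/2$, and they turn to approximations for a sum of two squares. General results on convexity at small risk levels \cite{HS,vAM,ZL} concern linear or separable constraints, or assume generalized concavity properties, and their thresholds generally depend on the data or the dimension. Sz\'ekely and Bakirov \cite{SB} find the extremal tail probabilities of centered Gaussian quadratic forms, which correspond to $\bar A=0$. The standard treatment of \eqref{eq:cc} remains a safe convex approximation \cite{NS,BN,DN}.

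This paper makes three contributions. First, we show that there is an absolute constant $\alpha_0>0$ such that both constraints in \eqref{eq:cc} are convex whenever $\Delta$ has independent rows and $\alpha\le\alpha_0$ (Theorems \ref{th:norm} and \ref{th:reform}). The nominal matrix is arbitrary, and each row has its own arbitrary covariance matrix. Moreover, these constraints are equivalent to one convex inequality, which depends on $\alpha$ and the nominal data, together with the constraints $\sqrt{y^T\Sigma_iy}\le\sigma_i$, where $\Sigma_i$ is the covariance matrix of row $i$. The latter are concave in $\Sigma_i$. Hence, the exact reformulations of \cite{MBHM} apply when the covariance matrices are uncertain as well.

Second, we enlarge the range of risk levels when there are many rows. If the rows are independent and each carries at most a fraction $\gamma^2$ of the variance of $\|A(\Delta)y\|_2^2$, then \eqref{eq:ccc} is convex for all $\alpha\le1/2-C_0\gamma$, with $C_0$ absolute (Theorem \ref{th:many}(I)). In regression with comparable noise in all observations, $\gamma$ is bounded through the leverage of the data. The number $1/2$ cannot be increased.

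Third, we treat arbitrary correlations. Independence cannot simply be dropped (Example \ref{ex:dep}). Nevertheless, \eqref{eq:ccc} is convex for $\exp(-1/(C_0\theta)^2)\le\alpha\le1/2-C_0\theta$ (Theorem \ref{th:many}(II)). The explicit parameter $\theta$ is of order $m^{-1/2}$ for well-conditioned noise and a bounded signal-to-noise ratio.

We do not compute $\alpha_0$ and $C_0$. The values that our estimates would give are far too pessimistic for numerical use. In particular, we do not show that a conventional level such as $\alpha=0.05$ works for all problems.

The proofs start from classical tools: the formula for the second derivative of a quantile \cite{GLS}, and exponential tilting with contour integration \cite{Daniels}. An asymptotic expansion alone cannot give the sign of the second derivative, because this derivative is close to zero in some directions. The new ingredient is a dimension-free differential inequality for conditional variances on a sphere (Proposition \ref{prop:core}).

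Section \ref{sec:prel} fixes the notation. Section \ref{sec:dens} gives estimates for weighted densities and relates them to quantiles. Section \ref{sec:indep} treats independent rows, and Section \ref{sec:many} treats constraints with many rows. Section \ref{sec:app} contains applications. The proofs of the lemmas of Section \ref{sec:dens} are in Appendix \ref{app}.

\section{Preliminaries}\label{sec:prel}
We write $\|\cdot\|_2$ for the Euclidean norm, $\|\cdot\|_F$ and $\|\cdot\|_{2,2}$ for the Frobenius and spectral norms, and $\circ$ for the Hadamard product. The standard normal density and distribution function are $\phi$ and $\Phi$. The vector $g=(g_1,\dots,g_N)$, with $N\ge m$, has independent standard normal components. For a function $F$ of $g$ we set $\|F\|=(\E F^2)^{1/2}$. The letter $C$ denotes an absolute constant, at least $1$, whose value may change from line to line.

The $(1-\alpha)$-quantile of a random variable $Z$ is $\min\{t:\Prob(Z\le t)\ge1-\alpha\}$. All quantiles below belong to continuous functions of $g$, whose distributions have an interval or a point as support. Therefore, these quantiles converge whenever the distributions converge.

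We use two known results.

\begin{lemma}\label{lem:known}
\begin{enumerate}[(a)]
\item \cite[Chapter 5]{Janson} For $1\le p<\infty$, the $L^p$ and $L^2$ norms of polynomials in $g$ of degree at most $d$ are equivalent, with constants that depend only on $p$ and $d$.
\item \cite{Ehrhard} If $X$ is a nondegenerate Gaussian vector and $\mathcal K$ is a convex body, then the function $u\mapsto\Phi^{-1}(\Prob(X+u\in\mathcal K))$ is concave.
\end{enumerate}
\end{lemma}
All polynomials below have bounded degree. So, by (a), $\|F_1F_2\|\le C\|F_1\|\|F_2\|$, which we use without further mention.

\begin{definition}\label{def:q}
For $\mu,\sigma\in\R^m$ and $\sigma_0\in\R$, we denote by $q_\alpha(\mu,\sigma)$ the $(1-\alpha)$-quantile of $\left(\sum_{i=1}^m(\mu_i+\sigma_ig_i)^2\right)^{1/2}$. We denote by $Q_\alpha(\mu,\sigma,\sigma_0)$ the $(1-\alpha)$-quantile of $\sum_{i=1}^m(\mu_i+\sigma_ig_i)^2+\sigma_0g_0$, where $g_0$ is standard normal and independent of $g$.
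\end{definition}

\begin{definition}\label{def:par}
Let $X$ be a Gaussian vector with mean $\mu$ and covariance matrix $\Sigma\ne0$. The variance of $\frac12\|X\|_2^2$ is $v=\mu^T\Sigma\mu+\frac12\|\Sigma\|_F^2$. We set
$$
\theta(X)=\frac{\|\Sigma\|_{2,2}\sqrt v}{\|\Sigma\|_F^2},
\qquad\text{and, if $\Sigma$ is diagonal,}\qquad
\gamma(X)=\max_i\left(\frac{\mu_i^2\Sigma_{ii}+\frac12\Sigma_{ii}^2}{v}\right)^{1/2}.
$$
\end{definition}
Both parameters are invariant under scaling of $X$, and $\theta$ is invariant under rotations.

\section{Weighted densities of a Gaussian sum of squares}\label{sec:dens}
Let $m\ge2$ and $X_i=\mu_i+\sigma_ig_i$ with $\sigma_i>0$, $i=1,\dots,m$. Set $T=\frac12\|X\|_2^2$ and
$$
S=T-\E T=\sum_{i=1}^mS_i,\qquad S_i=\ell_ig_i+\tfrac12\lambda_i(g_i^2-1),\qquad \ell_i=\mu_i\sigma_i,\quad\lambda_i=\sigma_i^2 .
$$
For $i>m$ we put $\ell_i=\lambda_i=0$. The variance of $S_i$ is $v_i=\ell_i^2+\lambda_i^2/2$, and we write $\bar\lambda=\max_i\lambda_i$. We call $X$ \emph{normalized} if $\sum_iv_i=1$. In that case $\bar\lambda\le\|\lambda\|_2\le\sqrt2$. Also $\E T\ge1/\sqrt2$, because $2v_i\le(\mu_i^2+\sigma_i^2)^2$.

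For a polynomial $F$ in $g$, we define
$$
D_F(z)=\frac{d}{dz}\E\left(F\,\mathbf 1_{\{S\le z\}}\right),\qquad [F]=D_F(0),\qquad [F]'=D_F'(0).
$$
Polar coordinates show that $D_F$ is smooth and $D_1>0$ on $(-\E T,\infty)$. The functional $[\,\cdot\,]$ is an integral against a positive measure on $\{S=0\}$, and $D_{SF}(z)=zD_F(z)$.

For a polynomial vector field $\eta$, let $\partial^*\eta=g^T\eta-\operatorname{div}\eta$. Gaussian integration by parts against test functions of $S$ gives
\begin{equation}\label{eq:ibp}
D_{F\partial^*\eta}=D_{\eta^T\nabla F}-D'_{F\eta^T\nabla S}.
\end{equation}

The first two lemmas give upper and lower bounds that do not depend on the dimension.

\begin{lemma}\label{lem:upper}
Let $X$ be normalized and let $F$ have degree at most $8$. Then
$$|D_F^{(k)}(z)|\le C(1+z)^{-5}\|F\|,\qquad z\ge-1/4,\quad k=0,1,2.$$
\end{lemma}
\begin{proof} Appendix \ref{app:upper}. \end{proof}

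\begin{lemma}\label{lem:lower}
Let $X$ be normalized.
\begin{enumerate}[(i)]
\item $D_1(z)\ge1/C$ for $|z|\le1/C$.
\item $(1-v_i)(a^2+b^2)\le C[(a+bg_i)^2]$ for all $a,b\in\R$ and $i\le m$.
\item If $B=\sum_i\beta_iS_i$ and $\sum_i\beta_iv_i=0$, then $\|B+\kappa\|^2\le C[(B+\kappa)^2]$ for all $\kappa\in\R$.
\end{enumerate}
\end{lemma}
\begin{proof} Appendix \ref{app:lower}. \end{proof}
Lemmas \ref{lem:upper} and \ref{lem:lower}(i) also hold for $m=1$, with the same proofs. The next lemma is sharper when $S$ is nearly normal. It is needed only in Section \ref{sec:many}.

\begin{lemma}\label{lem:normal}
Let $X$ be normalized.
\begin{enumerate}[(i)]
\item $|\Prob(S\le z)-\Phi(z)|\le C\bar\lambda$ for $z\ge0$.
\item Let $U=\kappa+\sum_i\left(p_ig_i+r_i(g_i^2-1)\right)$ satisfy $\E(US)=0$. If $\bar\lambda\le\omega\le1$ and $\|r\circ\ell\|_2\le\omega\|U\|$, then
$$\left|[U^2]-\phi(0)\|U\|^2\right|+\left|[U^2]'\right|\le C\omega\|U\|^2.$$
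\end{enumerate}
\end{lemma}
\begin{proof} Appendix \ref{app:normal}. \end{proof}

We now connect these densities to quantiles. A \emph{perturbation} is a vector $Y=a+Mg$ with $a\in\R^m$ and $M\in\R^{m\times N}$. It is \emph{diagonal} if each $Y_i$ depends on $g_i$ only. For a normalized $X$ we set
\begin{equation}\label{eq:HG}
V=X^TY-\frac{[X^TY]}{[1]},\qquad H=[V^2],\qquad H'=[V^2]',\qquad G=\left[\|Y\|_2^2\right].
\end{equation}
Since $[V]=0$ and $D_{(V-\beta S)^2}=D_{V^2}-2\beta zD_V+\beta^2z^2D_1$, we have
\begin{equation}\label{eq:inv}
H=[(V-\beta S)^2],\qquad H'=[(V-\beta S)^2]'\qquad\text{for every }\beta\in\R.
\end{equation}

For an $X$ that need not be normalized, let $K(s)=\ln\E e^{sT}$, $0\le s<1/\bar\lambda$. Under the tilted measure with density $e^{sT-K(s)}$, the $X_i$ are again independent and normal. Their means are $\mu_iw_i$ and their variances are $\lambda_iw_i$, where $w_i=1/(1-s\lambda_i)$. In particular,
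\begin{equation}\label{eq:K}
K''(s)=\sum_i\left(\ell_i^2w_i^3+\tfrac12\lambda_i^2w_i^2\right)
\end{equation}
is increasing, and $K'$ increases from $\E T$ to $+\infty$. For a level $x>\E T$, let $s$ solve $K'(s)=x$. We set $\hat s=s\sqrt{K''(s)}$, and we let $\hat X$ be the vector $K''(s)^{-1/4}X$ under the tilted measure. Then $\hat X$ is normalized.

\begin{lemma}\label{lem:second}
Let $Y$ be a perturbation, let $q(t)$ be the $(1-\alpha)$-quantile of $\|X+tY\|_2$, and set $x(t)=q(t)^2/2$ and $x=x(0)$.
\begin{enumerate}[(i)]
\item With all functions evaluated at $x-\E T$, and with $V=X^TY-D_{X^TY}/D_1$,
\begin{equation}\label{eq:second}
D_1\,x''(0)=D_{\|Y\|_2^2}-D'_{V^2}.
\end{equation}
\item Let $x>\E T$. If $H'\le\hat sH+G$ for all perturbations of $\hat X$, then $q''(0)\ge0$ for all perturbations of $X$. The same holds with ``diagonal perturbations'' in both places.
\item If $x>\E T$, then $C^{-1}e^{-\hat s^2/2-\hat s}\le\alpha\le e^{-s^2K''(0)/2}$.
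\end{enumerate}
\end{lemma}
\begin{proof} Appendix \ref{app:second}. \end{proof}

\section{Convex reformulation of quadratic chance constraints with independent rows}\label{sec:indep}
The following theorem is our main result.

\begin{theorem}\label{th:norm}
There is an absolute constant $\alpha_0\in(0,1/2)$ such that, for every $m$ and every $0<\alpha\le\alpha_0$, the function $q_\alpha$ is a norm on $\R^m\times\R^m$. It is nondecreasing in each $|\sigma_i|$.
\end{theorem}

By Lemma \ref{lem:second}, a small risk level makes $\hat s$ large. So, the main step is the next inequality.

\begin{proposition}\label{prop:core}
There is an absolute constant $C_*$ such that $H'\le C_*H+G$ for every normalized $X$ and every diagonal perturbation $Y$.
\end{proposition}
\begin{proof}
Order the components so that $v_1=\max_iv_i$, and set $\varepsilon=\sqrt{1-v_1}>0$. Write $Y_i=a_i+\beta_i\sigma_ig_i$, and set $\bar\beta=\sum_i\beta_iv_i$. Expanding $X_iY_i$ gives
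$$
V_0:=V-\bar\beta S=B+J+\kappa
$$
for some constant $\kappa$, where
$$
B=\sum_i(\beta_i-\bar\beta)S_i,\qquad J=\sum_i\sigma_i\left(a_ig_i+\tfrac12\beta_i\sigma_i(g_i^2-1)\right).
$$
The term $J$ is controlled by $G$. Indeed, by Lemma \ref{lem:lower}(ii),
$$\|J\|^2\le\sqrt2\sum_i(a_i^2+\beta_i^2\sigma_i^2)\le C\varepsilon^{-2}G.$$
Next, Lemma \ref{lem:lower}(iii), \eqref{eq:inv}, and Lemma \ref{lem:upper} give
$$\|B\|^2\le\|B+\kappa\|^2\le C[(V_0-J)^2]\le C(H+\|J\|^2).$$
Set $V_1=V-\beta_1S$. Then $\|V_1-V_0\|^2=(\beta_1-\bar\beta)^2\le\|B\|^2/v_1$. Therefore,
\begin{equation}\label{eq:size}
\|V_0\|^2\le C\varepsilon^{-2}(H+G),\qquad\|V_1\|^2\le Cv_1^{-1}\varepsilon^{-2}(H+G).
\end{equation}
We distinguish two cases, using an absolute constant $\varepsilon_0\le1/2$ that is fixed in the first one.

\medskip\noindent\textbf{Case 1: $\varepsilon\le\varepsilon_0$.} Here $v_1\ge3/4$, and $R=S-S_1$ has variance $\varepsilon^2$. Fix a smooth function $\chi:\R\to[0,1]$ that equals $1$ on $(-\infty,1/8]$ and $0$ on $[1/4,\infty)$. Write $D_{V_1^2}=h_1+h_2$, where $h_1$ and $h_2$ are the densities of $S$ with weights $\chi(R)V_1^2$ and $(1-\chi(R))V_1^2$, respectively.

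For $h_1$ we condition on $g_2,\dots,g_m$. The equation $S=z$ then means that $X_1$ equals one of the two numbers $u$ with $u^2=\mu_1^2+\sigma_1^2+2(z-R)$. For $z=0$ and $R\le1/4$,
\begin{equation}\label{eq:u}
u^2\ge\mu_1^2+\sigma_1^2-\tfrac12\ge\sqrt{2v_1}-\tfrac12>\tfrac12 .
\end{equation}
So, for $z$ near $0$,
$$h_1(z)=\E\left(\chi(R)\sum_u\frac{f_1(u)}{|u|}V_1^2\right),$$
where $f_1$ is the density of $X_1$, and we may differentiate under the expectation. We have $du/dz=1/u$. The choice of $V_1$ gives $\partial V_1/\partial X_1=Y_1$. Hence,
\begin{equation}\label{eq:h1}
h_1'(0)=\E\left(\chi(R)\sum_u\frac{f_1(u)}{|u|}\left\{\frac{\mu_1-u}{\sigma_1^2u}V_1^2-\frac{V_1^2}{u^2}+\frac{2V_1Y_1}{u}\right\}\right).
\end{equation}
The first coefficient in braces is positive only if $u$ lies between $0$ and $\mu_1$. In that case \eqref{eq:u} implies $\sigma_1^2\le1/2$, $\mu_1^2-u^2\le1/2$, and $\sigma_1^2u^2\ge v_1-\sigma_1^2/2\ge1/2$. Thus,
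$$\frac{\mu_1-u}{\sigma_1^2u}\le\frac{\mu_1^2-u^2}{2\sigma_1^2u^2}\le\frac12 .$$
Also $2V_1Y_1/u\le2V_1^2/u^2+Y_1^2/2$. So, the expression in braces in \eqref{eq:h1} is at most $3V_1^2+Y_1^2/2$, and
$$h_1'(0)\le3H+G/2.$$

For $h_2$ we condition on $g_1$. Then $h_2(z)$ is the expectation of $(1-\chi(\tau))\,d(\tau)$ at $\tau=z-S_1$, where $d$ is the conditional density of $R$ with weight $V_1^2$. The variable $R/\varepsilon$ is the centered sum that belongs to the normalized vector $\varepsilon^{-1/2}(X_2,\dots,X_m)$. Only $\tau\ge1/8$ matters, so we apply Lemma \ref{lem:upper} at $\tau/\varepsilon\ge1/(8\varepsilon)$. This gives
$$|d(\tau)|+|d'(\tau)|\le C\varepsilon^{-2}\varepsilon^5\,\E(V_1^4\mid g_1)^{1/2}.$$
Taking the expectation and using \eqref{eq:size}, we get $|h_2'(0)|\le C\varepsilon^3\|V_1\|^2\le C\varepsilon(H+G)$. We fix $\varepsilon_0$ such that $C\varepsilon_0\le1/2$. By \eqref{eq:inv}, $H'=h_1'(0)+h_2'(0)\le4H+G$.

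\medskip\noindent\textbf{Case 2: $\varepsilon>\varepsilon_0$.} The function $h=D_{V_0^2}$ is nonnegative, with $h(0)=H$ and $h'(0)=H'$. If $H=0$, then $H'=0$. Otherwise, by Lemma \ref{lem:upper}, both $h$ and $|h''|$ are at most $L=C\|V_0\|^2$ on $[-1/4,1/4]$. For $t=\frac14\sqrt{H/L}$ we have $0\le h(-t)\le H-H't+Lt^2/2$. Together with \eqref{eq:size}, this yields
$$H'\le5\sqrt{LH}\le C\varepsilon_0^{-1}\sqrt{H(H+G)}\le C_*H+G$$
for a suitable absolute constant $C_*\ge4$.
\end{proof}

We also need monotonicity in the standard deviations.

\begin{lemma}\label{lem:mono}
For $\alpha<1/2$, the function $q_\alpha$ is nondecreasing in each $|\sigma_i|$.
\end{lemma}
\begin{proof}
By symmetry and continuity we may assume that all $\sigma_j>0$. Let $\mathcal K$ be a ball around the origin. By Lemma \ref{lem:known}(b), $\psi(t)=\Phi^{-1}(\Prob(X+te_i\in\mathcal K))$ is concave. Increasing $\sigma_i$ amounts to adding $\tau g_0e_i$ to $X$, and
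$$\Prob(X+\tau g_0e_i\in\mathcal K)\le\E\,\Phi\left(\psi(0)+\tau\psi'(0)g_0\right)=\Phi\left(\frac{\psi(0)}{\sqrt{1+\tau^2\psi'(0)^2}}\right).$$
If the left-hand side is at least $1-\alpha>1/2$, then $\psi(0)>0$, and so $\Phi(\psi(0))\ge1-\alpha$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:norm}]
The case $m=1$ follows from $m=2$ by setting $\mu_2=\sigma_2=0$. Let $m\ge2$, and consider a point with all $\sigma_i>0$. By Lemma \ref{lem:lower}(i) and scaling, $\Prob(T>\E T)\ge1/C$. So, $x>\E T$ if $\alpha_0$ is small enough. After decreasing $\alpha_0$ further, Lemma \ref{lem:second}(iii) gives $\hat s\ge C_*$.

A direction in the $(\mu,\sigma)$-space is a diagonal perturbation. Hence, Proposition \ref{prop:core} and Lemma \ref{lem:second}(ii) show that $q_\alpha$ is convex on $\R^m\times(0,\infty)^m$. By continuity, it is convex on the closure of this set. It depends on $\sigma_i$ only through $|\sigma_i|$, so Lemma \ref{lem:mono} gives convexity on the whole space. Finally, $q_\alpha$ is absolutely homogeneous, and it vanishes only at $\mu=\sigma=0$.
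\end{proof}

The next theorem translates this into exact convex reformulations. It allows the covariance matrices to be uncertain; known covariance matrices correspond to singletons $\mathcal Z_i$.

\begin{theorem}\label{th:reform}
Let $0<\alpha\le\alpha_0$. Assume that $\xi$ and the rows of $\Delta$ are independent centered Gaussian vectors, with covariance matrices $\Sigma_0$ and $\Sigma_1,\dots,\Sigma_m$, respectively. Let $\mathcal Z_0,\dots,\mathcal Z_m$ be nonempty compact sets of positive semi-definite matrices. Then:
\begin{enumerate}[(I)]
\item $y$ satisfies \eqref{eq:ccq} for all $(\Sigma_0,\dots,\Sigma_m)\in\mathcal Z_0\times\dots\times\mathcal Z_m$ if and only if there exist $\sigma\in\R^m$ and $\sigma_0\in\R$ satisfying the convex system
$$Q_\alpha(\bar Ay,\sigma,\sigma_0)+\bar b^Ty+c\le0,\qquad\sqrt{y^T\Sigma y}\le\sigma_i\quad\forall\Sigma\in\mathcal Z_i,\ i=0,\dots,m.$$
\item $y$ satisfies \eqref{eq:ccc} for all $(\Sigma_1,\dots,\Sigma_m)\in\mathcal Z_1\times\dots\times\mathcal Z_m$ if and only if there exists $\sigma\in\R^m$ satisfying the convex system
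$$q_\alpha(\bar Ay,\sigma)+\bar b^Ty+c\le0,\qquad\sqrt{y^T\Sigma y}\le\sigma_i\quad\forall\Sigma\in\mathcal Z_i,\ i=1,\dots,m.$$
\end{enumerate}
\end{theorem}
\begin{proof}
The components of $A(\Delta)y$ are independent and normal, with means $(\bar Ay)_i$ and standard deviations $\sqrt{y^T\Sigma_iy}$. So, (II) follows from the convexity and monotonicity in Theorem \ref{th:norm}. For (I), notice that $(t+\sigma_0g_0/(2t))^2-t^2\to\sigma_0g_0$ as $t\to\infty$. Hence,
$$Q_\alpha(\mu,\sigma,\sigma_0)=\lim_{t\to\infty}\left(q_\alpha\big((t,\mu),(\sigma_0/(2t),\sigma)\big)^2-t^2\right).$$
Therefore, $Q_\alpha$ is convex and nondecreasing in each $|\sigma_i|$, $i=0,\dots,m$, and the same argument applies.
\end{proof}

The constraints that involve $\mathcal Z_i$ are concave in the uncertain matrix. They are of the type that \cite[Theorem 1(II)]{MBHM} reformulates exactly with a support function and a linear matrix inequality. The functions $q_\alpha$ and $Q_\alpha$ can be evaluated by one-dimensional Fourier inversion, as in \cite{Imhof}, and bisection.

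\begin{remark}
The constraints \eqref{eq:cc} do not change when $A(\Delta)$ is multiplied from the left by an orthogonal matrix. So, it suffices that the rows are independent after one fixed rotation. This includes every covariance matrix of $\Delta$ that is a Kronecker product of a row factor and a column factor. We do not cover a linear term that is correlated with $\Delta$.
\end{remark}

\subsection*{Illustrative examples}
Two computations with \eqref{eq:second} show the role of the assumptions. In both, $x''(0)<0$. Then $q=\sqrt{2x}$ is not convex. By homogeneity, the set $\{y\in\R^2:\Prob(\|y_1X+y_2Y\|_2\le1)\ge1-\alpha\}$ is not convex either.

\begin{example}
Let $X=(g_1,g_2)$ and $Y=(g_1,-g_2)$, so that the rows are independent. Then $x=\ln(1/\alpha)$ and $V=g_1^2-g_2^2$. At the level $T=x$ we have $D_1=e^{-x}$, $D_{\|Y\|_2^2}=2xe^{-x}$, and $D_{V^2}=2x^2e^{-x}$. So, $x''(0)=2x(x-1)$. Therefore, $\alpha_0\le1/e$, and the range $\alpha\le1/2$ of the linear case does not carry over.
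\end{example}

\begin{example}\label{ex:dep}
Fix any $\alpha\in(0,1)$, set $z=\Phi^{-1}(1-\alpha)$, and choose $\beta>z/2$. Let $X=(\mu+g_1,g_2)$, let $q$ be the $(1-\alpha)$-quantile of $\|X\|_2$, and let $Y=(X_2,\beta q(X_1-q))$. The rows are now dependent. Since $X^TY$ is odd in $X_2$, we have $V=X_2(X_1+\beta q(X_1-q))$. In polar coordinates $X=\rho(\cos\varphi,\sin\varphi)$, formula \eqref{eq:second} reads
$$x''(0)=\E^*\left(\|Y\|_2^2+\frac{(q-\mu\cos\varphi)V^2-2V\,\partial_\rho V}{q}\right),$$
where under $\E^*$ we have $\rho=q$, and $\varphi\in(-\pi,\pi]$ has a density proportional to $e^{\mu q\cos\varphi}$.

Let $\mu\to\infty$. Then $q-\mu\to z$, and $q\varphi$ tends to a standard normal variable $g_0$, with all moments. Hence, $V/q\to g_0$, $\partial_\rho V/q\to\beta g_0$, and $q-\mu\cos\varphi\to z$, while $\E^*\|Y\|_2^2$ stays bounded. So, $x''(0)/q\to z-2\beta<0$. Thus, no risk level guarantees convexity for all dependent rows.
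\end{example}

\section{Larger risk levels for constraints with many rows}\label{sec:many}
In this section, we show that convexity extends to risk levels close to $1/2$ when the noise is spread over many rows. The second part of the theorem does not assume independence.

\begin{theorem}\label{th:many}
There is an absolute constant $C_0$ with the following property. Let $\Delta$ be a centered Gaussian matrix, and let $\mathcal Y\subseteq\R^n$ be a convex set on which $\Delta y$ has a nonzero covariance matrix. Write $\gamma(y)$ and $\theta(y)$ for the parameters of $A(\Delta)y$ in Definition \ref{def:par}. Assume one of the following:
\begin{enumerate}[(I)]
\item the rows of $\Delta$ are independent, and $0<\alpha\le\frac12-C_0\gamma(y)$ for all $y\in\mathcal Y$;
\item $\exp\left(-1/(C_0\theta(y))^2\right)\le\alpha\le\frac12-C_0\theta(y)$ for all $y\in\mathcal Y$.
\end{enumerate}
Then the $(1-\alpha)$-quantile of $\|A(\Delta)y\|_2$ is convex on $\mathcal Y$. In particular, the points of $\mathcal Y$ that satisfy \eqref{eq:ccc} form a convex set.
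\end{theorem}

We first sharpen Proposition \ref{prop:core}.

\begin{proposition}\label{prop:small}
There is an absolute constant $\omega_0>0$ such that, for every normalized $X$:
\begin{enumerate}[(I)]
\item if $\gamma=\gamma(X)\le\omega_0$, then $H'\le C\gamma H$ for every diagonal perturbation;
\item if $\theta=\theta(X)\le\omega_0$, then $H'\le C\theta H+G$ for every perturbation.
\end{enumerate}
\end{proposition}
\begin{proof}
(I) The polynomial $U=V-\E(VS)S$ has the form in Lemma \ref{lem:normal}(ii). Since $|\ell_i|\le\gamma$ and $\bar\lambda\le\sqrt2\gamma$, that lemma applies with $\omega=2\gamma$. For small $\omega_0$ it gives, together with \eqref{eq:inv}, $H\ge\|U\|^2/4$ and $H'\le C\gamma\|U\|^2$.

(II) Here $\theta=\bar\lambda/\|\lambda\|_2^2$, and so $\bar\lambda\le2\theta$. For $p\in\R^N$ and $\kappa\in\R$, set
$$U=\kappa+p^Tg-(p^T\ell)S .$$
Then $\E(US)=0$. Because $\|\ell\|_2^2=1-\|\lambda\|_2^2/2$,
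$$\|U\|^2\ge\|p\|_2^2-(p^T\ell)^2\ge\tfrac12\|\lambda\|_2^2\|p\|_2^2 .$$
The quadratic coefficients of $U$ are $r=-(p^T\ell)\lambda/2$. So, $\|r\circ\ell\|_2\le\bar\lambda\|p\|_2/2\le\theta\|U\|$, and Lemma \ref{lem:normal}(ii) applies with $\omega=2\theta$. For small $\omega_0$ we obtain
\begin{equation}\label{eq:affine}
[(\kappa+p^Tg)^2]=[U^2]\ge\tfrac14\|U\|^2\ge\tfrac18\|\lambda\|_2^2\|p\|_2^2,\qquad[U^2]'\le C\theta\|U\|^2 .
\end{equation}
Applying this to each component of $Y=a+Mg$ gives $G\ge\frac18\|\lambda\|_2^2\|M\|_F^2$.

Now write $V=\kappa+p^Tg+J$, where $J$ is $\sum_{i,j}\sigma_iM_{ij}g_ig_j$ minus its mean. Then $\|J\|^2\le2\bar\lambda\|M\|_F^2\le16\theta G$. Let $U$ correspond to these $\kappa$ and $p$. By \eqref{eq:inv}, $H=[(U+J)^2]$ and $H'=[(U+J)^2]'$. So, \eqref{eq:affine} and Lemma \ref{lem:upper} give $\|U\|^2\le C(H+\theta G)$, and then
$$H'\le C\left(\theta\|U\|^2+\|U\|\|J\|+\|J\|^2\right)\le C\left(\theta H+\sqrt{\theta HG}+\theta G\right).$$
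For small $\omega_0$, the arithmetic-geometric mean inequality bounds this by $C\theta H+G$, with a larger $C$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:many}]
We first consider a single normalized $X$. In case (I), let $\omega=\gamma(X)$ and let $Y$ be diagonal. In case (II), let $\omega=\theta(X)$ and let $Y$ be arbitrary. In both cases $\bar\lambda\le2\omega$. We claim that $q''(0)\ge0$ if the condition on $\alpha$ holds with a sufficiently large absolute constant $C_1$ in place of $C_0$. Notice that this condition forces $\omega<1/(2C_1)$.

By Lemma \ref{lem:normal}(i), $\alpha\ge\frac12-\max\{x-\E T,0\}-C\omega$. Hence, $x-\E T\ge C_1\omega/2$ for large $C_1$. Let $s>0$ be the corresponding tilt. Since $K''\ge K''(0)=1$, we have $\hat s\ge s$.

Suppose first that $s\bar\lambda\le1/2$. Then $1\le w_i\le2$. So, the tilt multiplies each $\lambda_i$ by a number in $[1,2]$ and, by \eqref{eq:K}, each $v_i$ by a number in $[1,8]$. Therefore, the parameter of $\hat X$ is at most $6\omega$. Also $x-\E T=\int_0^sK''\le8s$, which gives $\hat s\ge C_1\omega/16$. For large $C_1$, Proposition \ref{prop:small} and Lemma \ref{lem:second}(ii) prove the claim.

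Suppose next that $s\bar\lambda>1/2$, so that $s>1/(4\omega)>C_1/2$. In case (I), we have $\hat s\ge C_*$ for large $C_1$, and Proposition \ref{prop:core} applies. In case (II), Lemma \ref{lem:second}(iii) gives $\alpha<\exp(-1/(32\omega^2))$, which is excluded if $C_1^2\ge32$. This proves the claim. By scaling, it holds without normalization. By a rotation, case (II) holds for every nonsingular covariance matrix.

Now set $C_0=2C_1$, and fix a compact segment in $\mathcal Y$. For $\tau>0$, let $X^\tau(y)=A(\Delta)y+\tau\tilde g$, where $\tilde g\in\R^m$ is standard normal and independent of $\Delta$. As $\tau\to0$, the parameter of $X^\tau(y)$ converges uniformly on the segment to that of $A(\Delta)y$, which is positive and continuous. So, for small $\tau$, the claim applies at each point of the segment.

In case (II), $X^\tau$ is affine in $y$, so its quantile is convex on the segment. In case (I), the quantile is $q_\alpha(\bar Ay,\sigma^\tau(y))$, where each $\sigma_i^\tau(y)=\sqrt{y^T\Sigma_iy+\tau^2}$ is smooth and convex. Its second derivative along the segment is a second directional derivative of $q_\alpha$ plus $\sum_i(\partial q_\alpha/\partial\sigma_i)(\sigma_i^\tau)''$. This is nonnegative by the claim and Lemma \ref{lem:mono}. Letting $\tau\to0$ completes the proof.
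\end{proof}

\section{Applications}\label{sec:app}
We apply the results to the two least-squares problems studied in \cite{MBHM}, with Gaussian errors in place of an uncertainty set.

\subsection{Linear regression with measurement errors}
Let each row of $\bar A$ be an observation, with the dependent variable in the last column. Suppose that different observations have independent Gaussian errors, with covariance matrices $\Sigma_1,\dots,\Sigma_m$. These may be singular, for instance because of an intercept. The regression line with the best guarantee at confidence $1-\alpha$ solves
\begin{equation}\label{eq:reg}
\min_{y,t}\left\{t:\ \Prob(\|A(\Delta)y\|_2\le t)\ge1-\alpha,\ y_n=-1\right\}.
\end{equation}
By Theorem \ref{th:reform}, this problem is convex for all data when $\alpha\le\alpha_0$. For larger risk levels, let $L=\max_i\left(\bar A(\bar A^T\bar A)^\dagger\bar A^T\right)_{ii}$ be the largest leverage, where $\dagger$ denotes the Moore--Penrose inverse.

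\begin{proposition}\label{prop:reg}
Let $\bar A\ne0$ and let the rows of $\Delta$ be independent. Assume that $\bar\Sigma\preceq\Sigma_i\preceq k\bar\Sigma$ for all $i$, for some $\bar\Sigma\succeq0$ and $k\ge1$. If $0<\alpha\le\frac12-C_0k\sqrt L$, then the $(1-\alpha)$-quantile of $\|A(\Delta)y\|_2$ is convex on $\R^n$, and so \eqref{eq:reg} is a convex problem.
\end{proposition}
\begin{proof}
Append to $A(\Delta)$ a column of independent standard normal entries, and fix the new variable at $\tau>0$. Set $\mu=\bar Ay$ and $\nu=y^T\bar\Sigma y+\tau^2$. All components of the residual have variances in $[\nu,k\nu]$. Since $\mu_i^2\le L\|\mu\|_2^2$ and $L\ge1/m$,
$$\gamma^2\le\frac{kL\|\mu\|_2^2\nu+k^2\nu^2/2}{\|\mu\|_2^2\nu+m\nu^2/2}\le k^2L .$$
Apply Theorem \ref{th:many}(I) with $\mathcal Y=\R^n\times\{\tau\}$, and let $\tau\to0$.
\end{proof}

So, for fixed $k$ and any fixed $\alpha<1/2$, problem \eqref{eq:reg} is exactly convex once the leverage is small enough. This fails for every $\alpha>1/2$. To see this, let $(A(\Delta)y)_i=y_1g_i+y_2$, so that $k=1$ and $L=1/m$. At $y_2=-1$ the quantile is $\sqrt m+\Phi^{-1}(1-\alpha)|y_1|+o(|y_1|)$, which has a strict local maximum at $y_1=0$.

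\subsection{Norm approximation with correlated errors}
Now let the entries of $\Delta$ be jointly Gaussian, without independence, and let $\Sigma(y)$ be the covariance matrix of $\Delta y$. Suppose that on a convex set $\mathcal Y$ this matrix is nonsingular with condition number at most $k$, and that $\|\bar Ay\|_2^2\le\varrho\operatorname{trace}\Sigma(y)$. Then $\|\Sigma(y)\|_{2,2}\le k\|\Sigma(y)\|_F/\sqrt m$ and $(\bar Ay)^T\Sigma(y)\bar Ay\le k\varrho\|\Sigma(y)\|_F^2$. Hence,
$$\theta(y)\le\bar\theta:=k\sqrt{(k\varrho+1)/m}.$$
By Theorem \ref{th:many}(II), minimizing the $(1-\alpha)$-quantile of $\|A(\Delta)y\|_2$ over $\mathcal Y$ is a convex problem if $\exp(-1/(C_0\bar\theta)^2)\le\alpha\le\frac12-C_0\bar\theta$. For fixed $k$ and $\varrho$, this range tends to $(0,1/2)$ as $m$ grows.

\begin{appendices}
\section{Proofs}\label{app}
\subsection{Proof of Lemma \ref{lem:upper}}\label{app:upper}
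We first prove the bound without the factor $(1+z)^{-5}$, for $F$ of degree at most $18$. Set $w_i=1/(1-\lambda_i\zeta)$ and $h_i=\zeta\ell_iw_i$. For small real $\zeta$, tilting by $e^{\zeta S}$ turns $g_i$ into a normal variable with mean $h_i$ and variance $w_i$. So,
\begin{equation}\label{eq:transform}
\E(Fe^{\zeta S})=\mathcal M(\zeta)P_F(\zeta),\qquad\mathcal M(\zeta)=\exp\left(\frac12\int\frac{\zeta^2}{1-t\zeta}\,d\pi(t)\right).
\end{equation}
Here $\pi$ is the sum over $i$ of a mass $\ell_i^2$ at $\lambda_i$ and the measure $t\,dt$ on $[0,\lambda_i]$. It is a probability measure on $[0,\bar\lambda]$. Furthermore, $P_F(\zeta)=\Pi(h,w-\mathbf 1)$, where
$$\Pi(h,u)=\E F\left((h_i+\sqrt{1+u_i}\,g_i)_i\right)$$
is a polynomial of degree at most $18$ in $(h,u)$. The right-hand side of \eqref{eq:transform} is analytic outside $[1/\bar\lambda,\infty)$, and the identity extends to the imaginary axis.

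For real $(h,u)$ of Euclidean norm at most $1/2$, the Cauchy--Schwarz inequality with the Gaussian likelihood ratio gives
$$\Pi(h,u)^2\le\|F\|^2\prod_i(1-u_i^2)^{-1/2}e^{h_i^2/(1-u_i)}\le C\|F\|^2 .$$
For a complex $(h,u)$, restrict $\Pi$ to a real plane that contains its real and imaginary parts. All norms on polynomials of degree at most $18$ in two variables are equivalent. Hence, $|\Pi(h,u)|\le C(1+\|(h,u)\|_2)^{18}\|F\|$.

Let $\zeta=\rho e^{\mathrm i\varphi}$, where $|\varphi|$ lies between $60^\circ$ and $90^\circ$. Then $|1-t\zeta|\ge1/2$ for all $t\ge0$. So, $|w_i|\le2$, $\|h\|_2\le2\rho$, and $\|w-\mathbf 1\|_2\le3\rho$, which gives $|P_F(\zeta)|\le C(1+\rho)^{18}\|F\|$. Moreover,
$$\operatorname{Re}\frac{\zeta^2}{1-t\zeta}=\frac{\rho^2\cos2\varphi-t\rho^3\cos\varphi}{|1-t\zeta|^2}\le0,$$
and so $|\mathcal M|\le1$ in these two sectors. Let $\mathcal C$ be the contour formed by the rays $\varphi=\pm60^\circ$, oriented upwards. On $\mathcal C$ the last expression is at most $-\rho^2/(2(1+t\rho))$. Therefore,
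\begin{equation}\label{eq:decay}
|\mathcal M(\zeta)|\le\exp\left(-\frac{\rho^2}{4(1+\sqrt2\rho)}\right)\le Ce^{-\rho/6},\qquad\zeta\in\mathcal C.
\end{equation}

Add to $S$ an independent centered normal variable with variance $\tau^2$. This multiplies \eqref{eq:transform} by $e^{\tau^2\zeta^2/2}$, whose modulus is at most $e^{-\tau^2\rho^2/4}$ in the sectors. So, Fourier inversion applies, and Cauchy's theorem moves the path from the imaginary axis to $\mathcal C$. For $z\ge-1/4$ we have $|e^{-\zeta z}|\le e^{\rho/8}$ on $\mathcal C$. Letting $\tau\to0$, and using \eqref{eq:decay} and the continuity of $D_F$, we get
\begin{equation}\label{eq:contour}
D_F^{(k)}(z)=\frac1{2\pi\mathrm i}\int_{\mathcal C}(-\zeta)^k\mathcal M(\zeta)P_F(\zeta)e^{-\zeta z}\,d\zeta,\qquad z\ge-1/4,
\end{equation}
first for $k=0$, and then for $k=1,2$ by differentiation. Hence, $|D_F^{(k)}(z)|\le C\|F\|$.

Finally, let $F$ have degree at most $8$. We apply this bound to $(1+S)^5F$, whose norm is at most $C\|F\|$ and whose weighted density is $(1+z)^5D_F(z)$. The product rule gives the lemma.\hfill\qed

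\subsection{Proof of Lemma \ref{lem:lower}}\label{app:lower}
(i) We use the standard Stein identity for a density; see \cite{NV}. The field $\eta_i=\ell_i+\lambda_ig_i/2$ satisfies $\partial^*\eta=S$. So, \eqref{eq:ibp} gives $zD_1(z)=-D'_{\eta^T\nabla S}(z)$. Integrate over $z>0$. By the Cauchy--Schwarz inequality and Lemma \ref{lem:upper},
$$\tfrac12\E|S|=[\eta^T\nabla S]\le[1]^{1/2}\,[(\eta^T\nabla S)^2]^{1/2}\le C[1]^{1/2}.$$
Here we used Lemma \ref{lem:known}(a) and the fact that $\E\|\eta\|_2^2$ and $\E\|\nabla S\|_2^2$ are at most $2$. The same lemma gives $\E|S|\ge1/C$. So, $D_1(0)\ge1/C$, and the bound on $D_1'$ in Lemma \ref{lem:upper} proves (i).

(ii) Let $\varepsilon=\sqrt{1-v_i}$. By (i) and scaling, the density $f$ of $S-S_i$ is at least $1/(C\varepsilon)$ on $[-\varepsilon/C,\varepsilon/C]$. As a function of $g_i=t$, we have $S_i(\pm1)=\pm\ell_i$, and $|S_i'|\le4$ on $[-2,2]$. So, $S_i$ has a root in $[-1,1]$. Around this root there is an interval $I\subseteq[-2,2]$, of length at least $\varepsilon/C$, on which $f(z-S_i(t))\ge1/(C\varepsilon)$ for all $z$ near $0$. Conditioning on $g_i$ gives
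$$[(a+bg_i)^2]\ge\frac1{C\varepsilon}\int_I(a+bt)^2\phi(t)\,dt\ge\frac{\varepsilon^2}{C}(a^2+b^2).$$

(iii) Set $\Gamma_i=(\ell_i+\lambda_ig_i)^2$. For $i\ne j$, \eqref{eq:transform} gives
$$P_{\Gamma_i\Gamma_j}=(\ell_i^2w_i^2+\lambda_i^2w_i)(\ell_j^2w_j^2+\lambda_j^2w_j).$$
The function $w_i$ is the moment generating function of an exponential variable with mean $\lambda_i\le\sqrt2$. So, $D_{\Gamma_i\Gamma_j}$ is $(\ell_i^2+\lambda_i^2)(\ell_j^2+\lambda_j^2)$ times the density of $S+Z$. Here $Z$ is independent of $S$, and is a mixture of sums of at most four such exponential variables. For each $t>0$, the probability that $Z\le t$ has a positive lower bound that depends on $t$ only. Therefore, (i) implies
\begin{equation}\label{eq:pairs}
[\Gamma_i\Gamma_j]\ge v_iv_j/C,\qquad i\ne j.
\end{equation}

Consider the field $\eta=\|\nabla S\|_2^2\,\nabla B-(\nabla S^T\nabla B)\nabla S$. We have $\eta^T\nabla S=0$ and $\eta^T\nabla B=\sum_{i<j}(\beta_i-\beta_j)^2\Gamma_i\Gamma_j$. Also, $\sum_{i<j}(\beta_i-\beta_j)^2v_iv_j=\sum_i\beta_i^2v_i=\|B\|^2$. So, by \eqref{eq:pairs} and \eqref{eq:ibp},
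\begin{equation}\label{eq:CR}
\|B\|^2/C\le[\eta^T\nabla B]=[(B+\kappa)\partial^*\eta]\le[(B+\kappa)^2]^{1/2}\,[(\partial^*\eta)^2]^{1/2}.
\end{equation}
The field $\eta$ has degree at most $3$, and $\|\eta\|_2\le\|\nabla S\|_2^2\|\nabla B\|_2$. Integration by parts, the Hermite expansion, and Lemma \ref{lem:known}(a) give
$$\|\partial^*\eta\|^2\le\E\|\eta\|_2^2+\E\|\nabla\eta\|_F^2\le4\,\E\|\eta\|_2^2\le C\|B\|^2 .$$
By Lemma \ref{lem:upper}, the last factor in \eqref{eq:CR} is at most $C\|B\|$. Hence, $\|B\|^2\le C[(B+\kappa)^2]$. Finally, $\kappa^2[1]\le2[(B+\kappa)^2]+2[B^2]\le C[(B+\kappa)^2]$, and $[1]\ge1/C$.\hfill\qed

\subsection{Proof of Lemma \ref{lem:normal}}\label{app:normal}
We use the notation of Appendix \ref{app:upper}. On $\mathcal C$, the exponent in \eqref{eq:transform} differs from $\zeta^2/2$ by at most $\bar\lambda\rho^3$, and $|e^{\zeta^2/2}|=e^{-\rho^2/4}$. Since $|e^a-e^b|\le|a-b|\max\{|e^a|,|e^b|\}$, we get $|\mathcal M(\zeta)-e^{\zeta^2/2}|\le C\bar\lambda\rho^3e^{-\rho/6}$. With $e^{\zeta^2/2}$ in place of $\mathcal MP_F$, the integral in \eqref{eq:contour} equals $\phi^{(k)}(z)$. Therefore,
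\begin{equation}\label{eq:llt}
|D_1^{(k)}(z)-\phi^{(k)}(z)|\le C\bar\lambda\int_0^\infty\rho^{3+k}e^{-\rho/6-\rho z/2}\,d\rho,\qquad z\ge0,\quad k=0,1.
\end{equation}
(i) Integrate \eqref{eq:llt}, with $k=0$, from $z$ to $\infty$.

(ii) We have $w_i=1+\lambda_i\zeta w_i$ and $\sum_i(p_i\ell_i+r_i\lambda_i)=\E(US)=0$. So, the tilted mean and variance of $U$ are
\begin{align*}
P_U&=\kappa+\zeta^2\sum_i\left((p_i\ell_i+r_i\lambda_i)\lambda_iw_i+r_i\ell_i^2w_i^2\right),\\
P_{U^2}-P_U^2&=\sum_i\left(w_i(p_i+2r_ih_i)^2+2r_i^2w_i^2\right).
\end{align*}
Recall that $\|U\|^2=\kappa^2+\|p\|_2^2+2\|r\|_2^2$. On $\mathcal C$ we have $|w_i|\le2$, $|w_i-1|\le2\omega\rho$, and $\|r\circ h\|_2\le2\omega\rho\|U\|$. The Cauchy--Schwarz inequality gives $|P_U-\kappa|\le C\omega\rho^2\|U\|$, and then
$$\left|P_{U^2}-\|U\|^2\right|\le C\omega(1+\rho)^4\|U\|^2 .$$
By \eqref{eq:contour} and \eqref{eq:decay}, $|D_{U^2}^{(k)}(0)-\|U\|^2D_1^{(k)}(0)|\le C\omega\|U\|^2$ for $k=0,1$. Now use \eqref{eq:llt} at $z=0$, and $\phi'(0)=0$.\hfill\qed

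\subsection{Proof of Lemma \ref{lem:second}}\label{app:second}
(i) Let $\kappa=X^TY-V$, which is a constant, and set
$$Z_t=\tfrac12\|X+tY\|_2^2-\E T-\kappa t=S+tV+\tfrac12t^2\|Y\|_2^2,\qquad\Psi(t,z)=\Prob(Z_t>z).$$
For small $t$, the vector $X+tY$ has a nonsingular covariance matrix. So, $\Psi$ is smooth near each point $(0,z)$ with $z>-\E T$. Let $\psi$ be smooth, with $\psi'$ compactly supported in $(-\E T,\infty)$. Then $\E\psi(Z_t)$ equals $\int\psi'(z)\Psi(t,z)\,dz$ plus a constant. Differentiating twice at $t=0$ gives
$$\partial_t\Psi=D_V,\qquad\partial_t^2\Psi=D_{\|Y\|_2^2}-D'_{V^2}.$$
Also $\partial_z\Psi=-D_1<0$. The function $z(t)=x(t)-\E T-\kappa t$ solves $\Psi(t,z(t))=\alpha$, and $D_V(z(0))=0$. Implicit differentiation yields $z'(0)=0$ and \eqref{eq:second}.

(ii) Up to a shift of the argument, each $D_F$ equals the corresponding tilted density times $e^{-sz}$ times one common positive constant. So, \eqref{eq:second} is a positive multiple of $G+sH-H'$, with the quantities \eqref{eq:HG} computed under the tilted measure, for which $T$ has mean $x$. Multiplying $X$ and $Y$ by $K''(s)^{-1/4}$ leaves $G$ and $H'$ unchanged, and turns $sH$ into $\hat sH$. These operations map perturbations to perturbations, and diagonal ones to diagonal ones. Hence, $x''(0)\ge0$ for all perturbations in the class.

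Both classes are closed under adding multiples of $X$. Replace $Y$ by $Y-\beta X$, with $\beta=q'(0)/q(0)$. The new quantile is $\tilde q(t)=(1-\beta t)\,q(t/(1-\beta t))$. It satisfies $\tilde q'(0)=0$ and $\tilde q''(0)=q''(0)$. So, $q(0)q''(0)=(\tilde q^2/2)''(0)\ge0$.

(iii) Let $I=sx-K(s)=\int_0^suK''(u)\,du$. Since $K''$ is increasing, $s^2K''(0)/2\le I\le\hat s^2/2$. Let $\hat S$ be the centered sum that belongs to $\hat X$. Changing the measure gives
$$\alpha=e^{-I}\,\E\left(e^{-\hat s\hat S}\mathbf 1_{\{\hat S>0\}}\right).$$
The expectation is at most $1$. By Lemma \ref{lem:lower}(i), it is at least $e^{-\hat s}/C$.\hfill\qed
\end{appendices}

\end{document}
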